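# Optimal Error Exponents for Differentially Private Chi-squared Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

On a balanced $2\times2$ table of $N$ records, the unit circle mechanism of Kakizaki, Fukuchi and Sakuma overturns a clear rejection of the $\chi^2$ test with probability $\exp(-\Omega(\epsilon\sqrt N))$. We determine how small any $\epsilon$-differentially private test can make this probability, the $\gamma$ error, up to constant factors in the exponent. We treat $r\times c$ tables with $r\le c$ and $k=rc$ cells. We assume $\epsilon\le1$, marginal probabilities within a factor two of uniform, $N/k\ge\log^3N$, and a margin $\gamma$ proportional to $\sqrt k$.

At a fixed significance level, the optimal exponent is
$$\epsilon\sqrt{c/r}+(\epsilon^4N^2/k)^{1/4}.$$
If clear acceptances must be reproduced too, the optimal exponent is
$$\epsilon\sqrt{N/k}+\epsilon\sqrt{c/r}+\min\{(\epsilon^4N^2/k)^{1/5},\ \epsilon N/k\},$$
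provided that it and $\epsilon N/k$ are at least $\log^3N$ and $\gamma$ is at most half the critical value. Thus the rate of the unit circle mechanism is optimal for $2\times2$ tables, while on large tables its principle can lose a polynomial factor in the exponent. Both optima are attained by adding one Laplace variable to an explicit statistic.

## 1. Introduction

A test of independence on medical or genetic records can reveal information about the people who contributed them. Differential privacy (Dwork et al., 2006) limits this leakage by randomizing the decision. The analyst then needs to know how often the randomized decision contradicts the ordinary $\chi^2$ test.

Private $\chi^2$ tests usually perturb the statistic (Uhler et al., 2013; Yu et al., 2014) or the cell counts (Wang et al., 2015; Gaboardi et al., 2016; Kifer & Rogers, 2017). Kakizaki et al. (2017) bounded the type-II error through the *$\gamma$ error*, the probability of accepting given that the statistic exceeds its threshold by $\gamma$. For $2\times2$ tables they mapped the acceptance region to a disc and perturbed the distance from its center. This gives a $\gamma$ error exponentially small in $\sqrt N$ when the marginals are balanced. They gave no lower bound and did not treat larger tables.

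Other optimality results concern minimax separation or sample complexity (Acharya et al., 2018; Kim & Schrab, 2023; Kim, 2026), or power in models with one or two parameters (Awan & Vadhan, 2023; Chen et al., 2026). A minimax test need not agree with the $\chi^2$ test, nor match its power at a given alternative. To our knowledge, the optimal $\gamma$ error has not been determined.

We make three contributions, under the assumptions listed in the abstract.

First, we find the optimal $\gamma$ error at level $\alpha$ (Theorems 1 and 4). This also locates the sample size at which privacy stops costing power at every alternative (Corollary 1). For square tables it is $\sqrt k/\epsilon^2$. Noise added to the counts or to the radius becomes negligible only beyond $k/\epsilon^2$.

Second, we find the optimal probability of contradicting a clear decision in either direction (Theorems 2 and 5). Its exponent has four regimes. The lower bound holds even if all row and column totals are public.

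Third, we attain both optima with a *truncated sphere mechanism*, which needs no public totals and takes $O(k)$ operations given the table.

Several ingredients have precedents. Rejecting samples with an outlying count in order to reduce sensitivity is due to Cai et al. (2017); see also Aliakbarpour et al. (2018). Gupta & Price (2022) used a quadratic statistic with linear tails for non-private uniformity testing. Theorem 1 uses the coupling method of Acharya et al. (2018). One case of Theorem 2 exploits the bias of Pearson's statistic described by Haberman (1988).

## 2. Preliminaries

### 2.1. Differential Privacy

Two samples of $N$ records are adjacent if they differ in one record. A mechanism $\mathcal M$ with outputs $\mathsf{acc}$ and $\mathsf{rej}$ is $\epsilon$-DP if each output probability changes by a factor of at most $e^\epsilon$ between adjacent samples. Hence, for samples at Hamming distance at most $D$,
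$$\Pr[\mathcal M(S')=o]\ge e^{-\epsilon D}\Pr[\mathcal M(S)=o].\tag{1}$$
The sensitivity $\Delta$ of a statistic is its largest change between adjacent samples. Adding $\mathrm{Lap}(\Delta/\epsilon)$ and thresholding is $\epsilon$-DP (Dwork et al., 2006).

### 2.2. Probabilistic Tools

Besides Bernstein's inequality, we use four standard facts.

- **Chernoff bound.** If $X$ is binomial with mean $\mu$ and $0\le x\le1$, then $\Pr[\pm(X-\mu)\ge x\mu]\le e^{-x^2\mu/3}$.
- **Negative association** (Joag-Dev & Proschan, 1983). Let $X_a$ be the coordinates of independent multinomial vectors. If the functions $f_a\ge0$ are all nondecreasing or all nonincreasing, then $\mathbb E\prod f_a(X_a)\le\prod\mathbb Ef_a(X_a)$.
- **Burkholder's inequality** (Burkholder, 1973). Martingale differences satisfy $\|\sum D_l\|_4^2\le C\sum\|D_l\|_4^2$.
- **Method of types** (Cover & Thomas, 2006). A multinomial vector with $N$ trials, $m$ categories and integer mean equals its mean with probability at least $(N+1)^{-m}$.

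## 3. Differentially Private $\chi^2$-Test

### 3.1. $\chi^2$-Test of Independence

A sample $S$ consists of $N$ independent records from a distribution $P$ on $[r]\times[c]$, where $2\le r\le c$. Write $n_{ij}$ for the counts, $M_i$ for the row totals and $N_j$ for the column totals. Let
$$\hat n_{ij}=M_iN_j/N,\qquad e_{ij}=n_{ij}-\hat n_{ij},\qquad \chi^2(S)=\sum_{ij}e_{ij}^2/\hat n_{ij},$$
with $0/0=0$. Put
$$k=rc,\qquad\lambda=N/k,\qquad d=(r-1)(c-1),\qquad L=\log N.$$
The $\chi^2$ test rejects when $\chi^2(S)>\tau$, the upper $\alpha$ quantile of the $\chi^2_d$ distribution. We have $\tau=d+O(\sqrt k)$ and $\tau\asymp k$.

We call $P$ *balanced* if its marginals satisfy $p_i\in[\frac1{2r},\frac2r]$ and $q_j\in[\frac1{2c},\frac2c]$. A mechanism has *level $\alpha$* if it rejects with probability at most $\alpha$ under every balanced product distribution.

**Standing assumptions.** The numbers $\alpha\in(0,1)$ and $g>0$ are fixed, $N$ is sufficiently large, and
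$$\gamma=g\sqrt k,\qquad 0<\epsilon\le1,\qquad\lambda\ge L^3.$$
Thus $\gamma$ has the order of the null standard deviation of $\chi^2$. The values $r,c,\epsilon$ may depend on $N$. Constants $C$ and all asymptotic notation depend only on $\alpha$ and $g$, unless a subscript says otherwise.

### 3.2. Error Criteria

The $\gamma$ error is
$$E(\mathcal M)=\sup_P\Pr[\mathcal M(S)=\mathsf{acc}\mid\chi^2(S)>\tau+\gamma].$$
The supremum is over all non-product $P$ for which the condition has positive probability. Kakizaki et al. measure $\gamma$ from a recalibrated threshold. Raising the threshold by $O(\sqrt k)$ only changes $g$.

This criterion lets a mechanism reject freely on samples that are unusual under the null. To measure agreement in both directions, we define the *two-sided error*
$$F(\mathcal M)=\sup_{P\text{ balanced}}\Big(\Pr[\mathcal M(S)=\mathsf{acc},\ \chi^2(S)>\tau+\gamma]+\Pr[\mathcal M(S)=\mathsf{rej},\ \chi^2(S)<\tau-\gamma]\Big).$$

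### 3.3. Existing Methods

Suppose for this comparison that the totals are public and balanced. Output perturbation adds noise of scale $\Theta(r/\epsilon)$ to $\chi^2$. On a table just beyond the margin, it errs with exponent $\Theta(\epsilon\sqrt{c/r})$.

The principle of the unit circle mechanism is to perturb the radius $\sqrt{\chi^2}$ instead. The radius has sensitivity $\Theta(1/\sqrt\lambda)$ and the margin becomes $\Theta(1)$, so the exponent is $\Theta(\epsilon\sqrt\lambda)$.

Input perturbation adds variance $\Theta(1/\epsilon^2)$ to each count. This is negligible next to the null sampling variance only if $\epsilon^2\lambda\to\infty$.

## 4. Limits on the Power of DP $\chi^2$ Test

Define
$$\Phi=\epsilon\sqrt{c/r}+\Big(\frac{\epsilon^4N^2}{k}\Big)^{1/4},\qquad
\Psi=\epsilon\sqrt\lambda+\epsilon\sqrt{c/r}+\min\Big\{\Big(\frac{\epsilon^4N^2}{k}\Big)^{1/5},\ \epsilon\lambda\Big\}.$$
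Equivalently, $\Phi/\epsilon=\sqrt k/r+k^{1/4}\sqrt\lambda$.

### 4.1. Lower Bound on the $\gamma$ Error

**Theorem 1.** *Under the standing assumptions, every $\epsilon$-DP mechanism of level $\alpha$ satisfies $E(\mathcal M)\ge C^{-1}e^{-C\Phi}$. This holds even if privacy is required only between samples with the same column totals.*

Appendix C contains the proof. For $2\times2$ tables $\Phi\asymp\epsilon\sqrt N$. Hence, for balanced marginals, the exponent in Theorem 7 of Kakizaki et al. can be improved by at most a constant factor.

Some restriction on the null marginals is needed for the $\gamma$ error to vanish. Suppose the level must also hold at the point mass on cell $(1,1)$. Changing one record to $(2,2)$ gives $\chi^2=N$. Let $P$ put mass tending to zero on $(2,2)$ and the rest on $(1,1)$. Then (1) gives $E(\mathcal M)\ge(1-\alpha)e^{-\epsilon}$.

### 4.2. Lower Bound on the Two-sided Error

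**Theorem 2.** *In addition to the standing assumptions, let $\gamma\le\tau/2$ and $\min\{\Psi,\epsilon\lambda\}\ge L^3$. Then every $\epsilon$-DP mechanism satisfies $F(\mathcal M)\ge e^{-C\Psi}$. This holds even if privacy is required only for exchanges of row labels between two records, which preserve all totals.*

Appendix D contains the proof, and Section 5.1 explains the fifth root.

## 5. Truncated Sphere Mechanism

### 5.1. Geometrical Interpretation

This subsection is intuition only. In the coordinates $e_{ij}/\sqrt{\hat n_{ij}}$, the acceptance region is a ball, and one record moves a coordinate by about $1/\sqrt\lambda$. At a point whose largest coordinate is $a$, crossing the shell $|\chi^2-\tau|\le\gamma$ therefore takes about $\sqrt N/a$ changes. Privacy forces an error of about $\exp(-\epsilon\sqrt N/a)$ there. Perturbing the radius pays everywhere for the poles, where $a\approx\sqrt k$.

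However, no balanced distribution puts much mass near a pole. If one coordinate has size $a\gg k^{1/4}$, the squares of the others must fall short of their usual sum by $a^2$. This has probability about $\exp(-a^4/k)$. Equating $a^4/k$ with $\epsilon\sqrt N/a$ gives the exponent $(\epsilon^4N^2/k)^{1/5}$.

The other three regimes are constraints on $a$:

- The radius gives $a\lesssim\sqrt k$.
- The column totals give $a\lesssim r\sqrt\lambda$.
- The bias of Pearson's statistic makes a shortfall $a^2\asymp k/\lambda$ free of cost.

### 5.2. Privacy Analysis

For $h>0$, define the truncated statistic
$$G_h(S)=\sum_{ij}\min\{e_{ij}^2/\hat n_{ij},\ h|e_{ij}|\}.$$

**Lemma 1.** *Over all samples, $G_h$ has sensitivity at most $20h$. Also $G_h\le\chi^2$, with equality if and only if $|e_{ij}|\le h\hat n_{ij}$ in every cell. Equality holds whenever $h\ge4r$ and all $M_i\ge N/(4r)$.*

See Appendix B for the proof. In both algorithms, $K$ is a sufficiently large constant.

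**Algorithm 1** (level $\alpha$ version).

1. If $\lambda r^2\le\sqrt k$, set $h=4r$ and $I=\{1,2\}$. Otherwise set $h=Kk^{1/4}/\sqrt\lambda$ and $I=\{1,2,3,4\}$.
2. Compute
$$u_1=\frac{G_h-\tau-\gamma/2}{20h},\qquad u_2=\frac N{3r}-\min_iM_i,$$
$$u_3=\frac N{3c}-\min_jN_j,\qquad u_4=\frac{\max_{ij}|e_{ij}|-h\lambda/32}{3}.$$
3. Reject if and only if $\max_{a\in I}u_a+\mathrm{Lap}(1/\epsilon)>0$.

**Algorithm 2** (two-sided version).

1. Set $h=Kh_0$, where
$$\eta=\min\{1,\sqrt{\Psi/k}+1/\lambda\},\qquad h_0=\min\{r,\sqrt{\eta k/\lambda}\}.\tag{2}$$
2. Reject if and only if $G_h+\mathrm{Lap}(20h/\epsilon)>\tau$.

**Theorem 3.** *Both algorithms are $\epsilon$-DP on all samples.*

*Proof.* Changing one record changes each total by at most $1$ and each $e_{ij}$ by at most $3$. With Lemma 1, this shows that every $u_a$, and hence their maximum, has sensitivity at most $1$. Lemma 1 also covers Algorithm 2. ∎

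### 5.3. Utility Analysis

**Theorem 4.** *Under the standing assumptions, Algorithm 1 accepts each sample with $\chi^2(S)>\tau+\gamma$ with probability at most $e^{-\Phi/C}$. In particular, its $\gamma$ error is at most $e^{-\Phi/C}$. It has level $\alpha$ once $\Phi\ge C$.*

**Corollary 1.** *Let $N\to\infty$ under the standing assumptions.*

1. *If $\Phi\to\infty$, there are $\epsilon$-DP tests of level $\alpha$ whose power is at least that of the $\chi^2$ test minus $o(1)$, uniformly over all alternatives.*
2. *If $\Phi\to0$, there are balanced alternatives at which the $\chi^2$ test has power at least $0.99$, while every $\epsilon$-DP test of level $\alpha$ has power at most $\alpha+o(1)$.*

Both statements are proved in Appendix E. For Algorithm 2, we first identify the exponent of the noise.

**Lemma 2.** *The parameters in (2) satisfy $\epsilon\sqrt k/h_0\asymp\Psi$.*

**Theorem 5.** *Under the standing assumptions, Algorithm 2 satisfies $F\le Ce^{-\Psi/C}$.*

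These are proved in Appendices B and F, respectively.

## 6. Comparison of Exponents

For constant $\epsilon$, an entry $x$ below stands for the error $\exp(-\Theta(N^x))$.

| Table | Better of output and radius perturbation | Optimal $F$ | Optimal $E$ |
|---|---|---|---|
| $2\times2$ | 1/2 | 1/2 | 1/2 |
| $2\times N^{1/2}$ | 1/4 | 3/10 | 3/8 |
| $2\times N^{4/7}$ | 2/7 | 2/7 | 5/14 |
| $N^{3/8}\times N^{3/8}$ | 1/8 | 1/4 | 5/16 |
| $N^{0.45}\times N^{0.45}$ | 1/20 | 1/10 | 11/40 |

Among the $2\times c$ tables covered by our assumptions, the hardest for $F$ has $c\asymp N^{4/7}$, where the optimal error is $\exp(-\Theta(N^{2/7}))$.

We have not determined the constants in the exponents. Sparser tables, strongly unbalanced marginals and approximate differential privacy are not covered.

## Appendix A. Common Estimates

Let $P$ be balanced. Let $\mathcal B$ be the event that all ratios $M_i/(Np_i)$ and $N_j/(Nq_j)$ lie in $[5/6,7/6]$. The Chernoff bound and $\lambda\ge L^3$ give
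$$\Pr[\mathcal B^c]\le e^{-\lambda/C},\qquad\text{and}\qquad \lambda/6\le\hat n_{ij}\le6\lambda\ \text{ on }\mathcal B.\tag{3}$$
Apply Bernstein's inequality to the cells and the totals. For any fixed $\zeta>0$, with probability at least $1-\zeta$,
$$|e_{ij}-N(P_{ij}-p_iq_j)|\le C_\zeta\sqrt{(\lambda+NP_{ij})\log k}\quad\text{for all }i,j.\tag{4}$$

For a positive probability vector $p$ and a table with positive totals, put
$$\delta_i=\frac{M_i}{Np_i}-1,\qquad \Gamma=N\sum_ip_i\delta_i^2,\qquad w_{ij}=\frac{n_{ij}-N_jp_i}{\sqrt{N_jp_i}}.$$
Write $W_j=\sum_iw_{ij}^2$, $V_i=\sum_jw_{ij}^2$ and $W=\sum_jW_j$. Since $\hat n_{ij}=N_jp_i(1+\delta_i)$,
$$\frac{e_{ij}^2}{\hat n_{ij}}=\frac{w_{ij}^2-2\delta_ie_{ij}-N_jp_i\delta_i^2}{1+\delta_i}.\tag{5}$$
Each row of residuals sums to zero, so
$$\chi^2=\sum_i\frac{V_i-Np_i\delta_i^2}{1+\delta_i}.\tag{6}$$
Given the column totals, the columns of a sample are independent multinomial vectors.

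**Lemma 3.** *Let column $j$ be multinomial with $n\asymp\lambda r$ trials and probabilities $\pi_i=p_i+O(1/n)$, where $p_i\asymp1/r$. Then*
$$\mathbb EW_j=r-1+\sum_i\frac{\pi_i-p_i}{p_i}+(n-1)\sum_i\frac{(\pi_i-p_i)^2}{p_i},\qquad\|W_j-\mathbb EW_j\|_4=O(\sqrt r).$$

*Proof.* The mean follows from the binomial second moments. Let $n_i^-$ be the counts with one record omitted. Restoring that record in row $i$ changes $\sum_a(n_a^--np_a)^2/(np_a)$ by
$$\frac{2(n_i^--np_i)+1}{np_i}.$$
This has $L^4$ norm $O(\lambda^{-1/2})$ for every $i$, and the omitted record is independent of $n^-$. Thus each of the $n$ Doob martingale differences of $W_j$ has $L^4$ norm $O(\lambda^{-1/2})$. Burkholder's inequality finishes the proof. ∎

The next fact is of a classical kind (compare Morris, 1975). We prove the uniform version that we need.

**Lemma 4.** *Uniformly over balanced product distributions, the Kolmogorov distance between the law of $\chi^2(S)$ and $\chi^2_d$ tends to zero.*

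*Proof.* Pass to a subsequence. If $r,c$ are fixed and $P$ converges, the usual multinomial central limit theorem applies. Otherwise we may assume $c\to\infty$.

Condition on column totals of order $\lambda r$. We can write $W_j=\|\sum_{l\le N_j}\xi_l\|^2/N_j$. Here the $\xi_l$ are independent and centered, $\|\xi_l\|^2\le2r$, and their covariance is a projection of rank $r-1$. Hence
$$\mathbb EW_j=r-1,\qquad\operatorname{Var}W_j=2(r-1)+O(r^2/N_j).$$
By Lemma 3 and Lyapunov's theorem, $(W-c(r-1))/\sqrt{2d}$ is asymptotically standard normal. The same variance computation gives $\Gamma=r-1+O_P(\sqrt r)$.

By (6),
$$W-\Gamma-\chi^2=\sum_i\frac{\delta_i}{1+\delta_i}(V_i-Np_i\delta_i^2).$$
Write $V_i=c(1-p_i)+\tilde V_i$. Second moments give
$$\sum_i\tilde V_i^2=O_P(k),\qquad\sum_i\delta_i^2=O_P(r^2/N),\qquad\sum_i(1-p_i)\delta_i=O_P(r/\sqrt N).$$
Also $\max_i|\delta_i|=o_P(1)$. By Cauchy–Schwarz, $W-\Gamma-\chi^2$ is therefore
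$$O_P\big(r\sqrt{k/N}+k/\sqrt N+cr^2/N\big)+o_P(r)=o_P(\sqrt k).$$
So $(\chi^2-d)/\sqrt{2d}$ is asymptotically standard normal, as is $(\chi^2_d-d)/\sqrt{2d}$. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Lemma 1.** Write $G_h=\sum\hat n_{ij}f(x_{ij})$, where $x_{ij}=n_{ij}/\hat n_{ij}$ and $f(x)=\min\{(x-1)^2,h|x-1|\}$. On the active branch of the minimum,
$$|f'(x)|\le2h,\qquad|f(x)-xf'(x)|\le h(1+3x).$$
These bound the partial derivatives of a term with respect to $n_{ij}$ and $\hat n_{ij}$.

Interpolate linearly between two adjacent tables. A total that vanishes at an interior point vanishes throughout, and its cells contribute nothing. Along the segment $G_h$ is continuous, and
$$\sum|\dot n_{ij}|\le2,\qquad\sum|\dot M_i|+\sum|\dot N_j|\le4,\qquad\dot{\hat n}_{ij}=\hat n_{ij}\Big(\frac{\dot M_i}{M_i}+\frac{\dot N_j}{N_j}\Big).$$
We have $\sum_j\hat n_{ij}(1+3x_{ij})=4M_i$, and likewise for columns. Hence $|\dot G_h|\le4h+16h$ almost everywhere.

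The condition for equality is immediate. The last claim follows from $-1\le e_{ij}/\hat n_{ij}\le N/M_i$. ∎

**Lemma 2.** Put $\Psi_*=(\epsilon^4N^2/k)^{1/5}$ and $X=\min\{\Psi_*,\epsilon\lambda\}$. Since $1/\eta\asymp1+\min\{\sqrt{k/\Psi},\lambda\}$,
$$\epsilon\sqrt k/h_0\asymp\epsilon\sqrt{c/r}+\epsilon\sqrt\lambda+X',\qquad X'=\min\{\Psi_*^{5/4}\Psi^{-1/4},\epsilon\lambda\}.$$
If $\Psi_*\le\epsilon\lambda$, then $\Psi\ge\Psi_*$ and so $X'\le X$. Otherwise $X'\le\epsilon\lambda=X$. This gives the upper bound.

If $X\le\Psi/2$, the first two terms sum to at least $\Psi/2$. If $X>\Psi/2$, then $\Psi<2\Psi_*$ and $X'\ge X/2\ge\Psi/4$. ∎

## Appendix C. Proof of Theorem 1

**Lemma 5.** *Fix $\beta>0$. There are a balanced non-product $P'$ and a coupling of a uniform sample $S$ with a sample $S'$ from $P'$ in which no record changes column. The expected Hamming distance is at most $C_\beta\Phi/\epsilon$. With probability at least $1-\beta$, the distance is at most $C_\beta\Phi/\epsilon$ and $\chi^2(S')>\tau+\gamma$.*

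*Proof.* For a large constant $K=K(\beta)$, let
$$t=\min\{Kk^{1/4}\sqrt\lambda,\ \lambda r/4\},\qquad J=\lceil K^2\lambda\sqrt k/t^2\rceil.$$
Either $J=1$, or $t=\lambda r/4$ and $J\le32K^2\sqrt k/(\lambda r^2)$. In both cases $J\le c/2$, $Jt\le N/r$ and $Jt\le C_\beta\Phi/\epsilon$.

Obtain $S'$ by moving each record in the first $J$ columns to row 1, independently with probability $t/(\lambda r)$. The resulting $P'$ is balanced. The Hamming distance has mean at most $Jt$, and it is at most $2Jt$ with probability $1-o(1)$. A direct computation gives
$$N(P'_{1j}-p'_1q'_j)=t(1-1/r)(1-J/c)\ge t/4\qquad(j\le J).$$

The ratio $t/\sqrt{\lambda\log k}$ exceeds any given constant once $K$ and then $N$ are large. By (3), (4) and Lemma 4, the following hold together with the distance bound, with probability at least $1-\beta$:

- $G_h(S)=\chi^2(S)\ge\tau-C'_\beta\sqrt k$, where $h=C'_\beta\sqrt{(\log k)/\lambda}$ and $C'_\beta$ does not depend on $K$.
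- In $S'$, we have $e_{1j}\ge t/8$ and $\hat n_{1j}\le6\lambda$ for all $j\le J$.

Since $h\lambda/t$ is as small as we wish, Lemma 1 gives
$$\begin{aligned}\chi^2(S')&\ge G_h(S')+J\frac t8\Big(\frac t{48\lambda}-h\Big)\\&\ge G_h(S)-40hJt+J\frac t8\Big(\frac t{48\lambda}-h\Big)\\&\ge\tau-C'_\beta\sqrt k+\frac{Jt^2}{500\lambda}.\end{aligned}$$
As $Jt^2/\lambda\ge K^2\sqrt k$, this exceeds $\tau+\gamma$ for large $K$. ∎

Take $\beta=(1-\alpha)/2$. The mechanism accepts $S$ with probability at least $1-\alpha$. Applying (1) on the event of Lemma 5 gives
$$\Pr[\mathcal M(S')=\mathsf{acc},\ \chi^2(S')>\tau+\gamma]\ge e^{-C\Phi}(1-\alpha)/2.$$
The conditional probability is at least this joint probability, which proves Theorem 1. ∎

## Appendix D. Proof of Theorem 2

### D.1. Reduction to Pairs of Tables

Randomly permuting the input changes neither the privacy guarantee nor $F$. We may therefore assume that $\mathcal M$ depends only on the table.

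Let $\operatorname{err}(S)$ be the probability, on input $S$, of an error counted by $F$. Suppose $\chi^2(S)<\tau-\gamma$, $\chi^2(S')>\tau+\gamma$, and the two samples are linked by $D/2$ exchanges of row labels. Under either notion of privacy, (1) gives
$$\operatorname{err}(S)+\operatorname{err}(S')\ge e^{-\epsilon D}.\tag{7}$$

Next, suppose the records of $S$ are independent and fall into at most $m$ groups of fixed sizes, with a common law in each group. If the average of the $N$ laws is balanced, then
$$\mathbb E\operatorname{err}(S)\le(N+1)^mF(\mathcal M).\tag{8}$$
To see this, sample from the average law by first drawing a group label for each record. By the method of types, the labels have the prescribed counts with probability at least $(N+1)^{-m}$.

### D.2. Small Tables

Suppose $k\le L^2$. Let $T_0$ be a table of $N$ records with all entries within $1$ of $\lambda$. Form $T_s$ by adding $s$ to cells $(1,1),(2,2)$ and subtracting $s$ from $(1,2),(2,1)$.

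For $0\le s=O(\sqrt{k\lambda})=o(\lambda)$, the triangle inequality gives
$$\sqrt{\chi^2(T_s)}=2s/\sqrt\lambda+O(\sqrt{k/\lambda})=2s/\sqrt\lambda+o(1).$$
Now $\tau-\gamma$ is bounded away from zero, and $\sqrt{\tau+\gamma}-\sqrt{\tau-\gamma}=O(1)$. So two of these tables satisfy (7) with $D=O(\sqrt\lambda)$.

Apply (8) with one group per cell. Since $k\log(N+1)=O(\Psi)$, we obtain $F\ge e^{-C\Psi}$.

### D.3. Planted Records

From now on $k>L^2$. With $\eta$ and $h_0$ from (2),
$$\eta k\ge L\sqrt k,\qquad\lambda h_0^2\ge L^2,\qquad\sqrt{L/(\lambda c)}=o(\eta).\tag{9}$$
The last relation is clear if $\eta=1$. Otherwise it follows from $\eta\ge(\Psi/k)^{1/4}\lambda^{-1/2}$ and $c\ge\sqrt k$.

We will choose a small constant $\theta\le1/10$ and then a large constant $K$. Put
$$t=\lfloor\theta\lambda h_0\rfloor,\qquad J=\Big\lceil\frac{\sqrt{kL}}{\lambda h_0^2}\Big\rceil,\qquad s=\Big\lceil\frac{K\sqrt k}{Jh_0}\Big\rceil.$$
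By (9), either $J=1$, or $h_0=r$ and $J\le2\sqrt{kL}/(\lambda r^2)$. Using $\min\{\Psi,\epsilon\lambda\}\ge L^3$ and Lemma 2, we get
$$\begin{gathered}s+\sqrt{\lambda L}=o(t),\qquad J=o(c),\qquad Jr\le\sqrt k,\\ Jt^2/\lambda\le2\theta^2\eta k,\qquad JL+\epsilon Js=O(\Psi).\end{gathered}\tag{10}$$

For each $b\le J$, let the multiset $A$ contain

- $t$ records in each of the cells $(1,2b-1)$ and $(2,2b)$;
- $s$ records in each of the cells $(1,2b)$ and $(2,2b-1)$.

Let $A'$ have $t+s$ records in each cell of the first kind and none in the others. Then $A$ and $A'$ are linked by $Js$ exchanges.

They put at most $2\theta N/r$ records in any row and $2\theta N/c$ in any column. Also $|A|/N\le4\theta/\sqrt k=o(\eta)$. Let $n=N-|A|$.

### D.4. A Background with a Small Statistic

**Lemma 6.** *There is a distribution $P$ with $rp_i,cq_j\in[3/4,5/4]$, $q_1=\dots=q_{2J}$ and $|P_{ij}-p_iq_j|\le1/N$, such that with probability at least $e^{-C\Psi}$ a sample of $n$ records from $P$ satisfies:*

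1. *All counts are $np_iq_j+O(\sqrt{\lambda L})$, and all row totals are $np_i+O(\sqrt{\lambda cL})$.*
2. *$W+\sum_{j\le2J}W_j\le c(r-1)-\kappa\eta k$, for an absolute constant $\kappa>0$.*

*Proof.* We construct a law $Q$ on tables under which both properties hold with probability $1-o(1)$, and for which $\mathrm{KL}(Q\,\|\,\mathrm{Mult}(n,P))=O(\Psi)$. This suffices. By data processing, an event of $Q$-probability at least $1/2$ has multinomial probability at least $e^{-2\mathrm{KL}}/4$.

In both cases below, property 1 follows from the Chernoff bound. Lemma 3 gives $\sum_{j\le2J}W_j=O_P(Jr)$, which is $o_P(\eta k)$. It remains to bound $W$ and the divergence.

*Case $\eta\lambda<8$.* Let $v\in\{1,-1,0\}^r$ consist of $\lfloor r/2\rfloor$ ones, then $\lfloor r/2\rfloor$ minus ones, and a final zero if $r$ is odd. Define $v'\in\{1,-1,0\}^c$ in the same way. With $\omega=1/288$, set
$$p_i=\frac{1+v_i/4}r,\qquad q_j=\frac{1+v'_j/4}c,\qquad P_{ij}=p_iq_j-\frac{\omega v_iv'_j}N.$$
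Take $Q=\mathrm{Mult}(n,P)$, so the divergence is zero.

We have $\sum v_i/p_i\le-r^2/6$, $\sum v_j'/q_j\le-c^2/6$ and $\sum1/(p_iq_j)\le2k^2$. Condition on column totals within a factor two of $Nq_j$. Lemma 3 gives $\operatorname{Var}W=O(k)$ and
$$\mathbb EW\le c(r-1)-\frac{\omega k^2}{36N}+\frac{4\omega^2k^2}N=c(r-1)-\frac{\omega k}{72\lambda}.$$
Since $k/\lambda>\eta k/8$ and $\sqrt k=o(\eta k)$, property 2 follows.

*Case $\eta\lambda\ge8$.* Let $P$ be uniform and $m=\lfloor\eta\lambda/4\rfloor\ge\eta\lambda/8$. Under $Q$, put $m$ records in every cell and distribute the remaining $n-mk$ uniformly at random.

Let $W_j^\circ$ be the column statistic of the random part alone. When $N_j\le2\lambda r$,
$$W_j=(1-mr/N_j)W_j^\circ\le(1-\eta/16)W_j^\circ.$$
Lemma 3 gives $\sum_jW_j^\circ=c(r-1)+O_P(\sqrt k)$, so property 2 holds.

For the divergence, write $\lambda'=n/k$ and $\mu_l=\lambda'-l\ge\lambda/2$ for $0\le l<m$. The log likelihood ratio is
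$$\sum_{l=0}^{m-1}\Big[\sum_{ij}\log\Big(1+\frac{n_{ij}-\lambda'}{\mu_l}\Big)-\sum_{a=0}^{k-1}\log\Big(1-\frac a{k\mu_l}\Big)\Big].$$
Under $Q$, each $n_{ij}-\lambda'$ has mean zero, variance $(\lambda'-m)(1-1/k)$ and third moment at most $\lambda$. For $x>-1$ we have $\log(1+x)\le x-x^2/2+x^3/3$. So the $l$th bracket has mean at most
$$-\frac{(k-1)(\lambda'-m)}{2\mu_l^2}+\frac{k-1}{2\mu_l}+O\Big(\frac k{\lambda^2}\Big)=\frac{(k-1)(m-l)}{2\mu_l^2}+O\Big(\frac k{\lambda^2}\Big).$$
Thus $\mathrm{KL}=O(km^2/\lambda^2)=O(k\eta^2)$. In this case $\eta\le\sqrt{\Psi/k}+\eta/8$, so $\mathrm{KL}=O(\Psi)$. ∎

### D.5. Crossing the Shell

Let $Y=(y_1,\dots,y_n)$ be drawn from the distribution $P$ of Lemma 6, and let $\mathcal T$ be the event in that lemma.

Let $\psi$ send cell $(2i-1,j)$ to $(2i,j)$ whenever $2i\le r$ and $j$ is among the last $\lceil c/10\rceil$ columns. It fixes all other cells. For $0\le\ell\le n$, define
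$$S_\ell=\big(A,\psi(y_1),\dots,\psi(y_\ell),y_{\ell+1},\dots,y_n\big).$$
Define $S'_\ell$ in the same way with $A'$ in place of $A$.

The last $\lceil c/10\rceil$ columns have mass at most $1/7$. Together with the bounds on $A$, this shows that the average laws of $S_\ell$ and $S_\ell'$ are balanced. On $\mathcal T$, it also shows that every $S_\ell$ has row totals in $[\frac N{2r},\frac{2N}r]$ and column totals in $[\frac N{2c},\frac{2N}c]$. We now work on $\mathcal T$.

*The path starts below the shell.* For $j\le2J$, the inequality $(x+y)^2\le2x^2+2y^2$ gives
$$W_j(S_0)\le2W_j(Y)+Ct^2/\lambda$$
with an absolute constant $C$. By (10) and property 2, a small enough $\theta$ ensures $W(S_0)\le c(r-1)-\kappa\eta k/2$.

Property 1, (9) and $|A|/N=o(\eta)$ give $\delta_i\ge-o(\eta)$ in $S_0$. By (6),
$$\chi^2(S_0)\le c(r-1)-\kappa\eta k/2+o(\eta k)<\tau-\gamma.$$

*The path reaches the shell.* The table of $S_n$ has at least $k/30$ empty cells, each with $\hat n_{ij}\ge\lambda/4$. Hence $\chi^2(S_n)\ge N/120>\tau$. By Lemma 1 with $h=4r$, each step changes $\chi^2$ by at most $80r$. So some $\ell$ satisfies
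$$\tau-\gamma-80r\le\chi^2(S_\ell)<\tau-\gamma.$$

*The exchanges cross the shell.* The samples $S_\ell$ and $S'_\ell$ have the same totals, and $\chi^2+N=\sum n_{ij}^2/\hat n_{ij}$. Expand this quadratic and discard its nonnegative second-order term. In terms of the counts of $S_\ell$,
$$\chi^2(S'_\ell)-\chi^2(S_\ell)\ge2s\sum_{b\le J}\Big[\frac N{M_1}\Big(\frac{n_{1,2b-1}}{N_{2b-1}}-\frac{n_{1,2b}}{N_{2b}}\Big)+\frac N{M_2}\Big(\frac{n_{2,2b}}{N_{2b}}-\frac{n_{2,2b-1}}{N_{2b-1}}\Big)\Big].$$
The map $\psi$ does not touch these columns. Property 1 and $q_{2b-1}=q_{2b}$ give
$$\frac{N_{2b-1}}{N_{2b}}=1+O(\sqrt{L/\lambda}),\qquad n_{1,2b-1}-n_{1,2b}=t-s+O(\sqrt{\lambda L}),\qquad n_{1,2b}=O(\lambda+s).$$
The same estimates hold in row 2 with the two columns interchanged. By (10), each difference in parentheses is at least $t/(3\lambda r)$.

The increase in $\chi^2$ is therefore at least $2sJt/(3\lambda)\ge K\theta\sqrt k/2$. Choosing $K\theta/2>2g+80$ gives $\chi^2(S_\ell')>\tau+\gamma$.

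Finally, apply (7) to this $\ell$, and (8) with $4J+2$ groups to every $\ell$:
$$e^{-2\epsilon Js}\Pr[\mathcal T]\le\sum_{\ell=0}^n\mathbb E\big[\operatorname{err}(S_\ell)+\operatorname{err}(S'_\ell)\big]\le2(N+1)^{4J+3}F(\mathcal M).$$
Lemma 6 and (10) now give $F(\mathcal M)\ge e^{-C\Psi}$. ∎

## Appendix E. Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Let $U=\max_{a\in I}u_a$. In both branches of Algorithm 1, $\gamma/h$ and $N/r$ are $\Omega(\Phi/\epsilon)$. In the second branch, so are $N/c$ and $h\lambda$.

Suppose $\chi^2>\tau+\gamma$. If $G_h=\chi^2$, then $u_1\ge\gamma/(40h)$. Otherwise, by Lemma 1, one of the following holds:

- Some $M_i<N/(4r)$, so $u_2\ge N/(12r)$.
- We are in the second branch and some $N_j<N/(4c)$, so $u_3\ge N/(12c)$.
- We are in the second branch and some $|e_{ij}|>h\hat n_{ij}\ge h\lambda/16$, so $u_4\ge h\lambda/96$.

In every case $U\ge\Phi/(C\epsilon)$. The Laplace tail gives the bound on acceptance.

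For the level, choose $\zeta>0$ such that $\Pr[\chi^2_d>\tau+\gamma/4]\le\alpha-3\zeta$ for all table sizes. This is possible because $\Pr[\tau<\chi^2_d\le\tau+g\sqrt d/4]$ is positive for each $d$ and has a positive limit.

Let $P$ be a balanced product distribution. By (3), (4) and Lemma 4, for large $K$, with probability at least $1-\alpha+2\zeta-o(1)$ the event $\mathcal B$ holds and
$$\chi^2\le\tau+\gamma/4,\qquad\max|e_{ij}|\le Kk^{1/4}\sqrt\lambda/64.$$
On this event $U\le-\Phi/(C\epsilon)$. The type-I error is thus at most $\alpha-2\zeta+o(1)+e^{-\Phi/C}$. This is at most $\alpha$ when $N$ and $\Phi$ are large. ∎

**Corollary 1.** For part 1, fix $\alpha'\in(\alpha,1)$. The critical values at levels $\alpha$ and $\alpha'$ differ by at least $g'\sqrt k$, for some $g'>0$ independent of the table size. Run Algorithm 1 with $(\alpha',g')$, and keep a rejection with probability $\alpha/\alpha'$.

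This test has level $\alpha$. It rejects each sample with $\chi^2>\tau$ with probability at least $(\alpha/\alpha')(1-o(1))$. Now let $\alpha'$ decrease to $\alpha$ sufficiently slowly.

For part 2, use Lemma 5 with $\beta=0.01$. By (1), the rejection probabilities on $S$ and $S'$ differ by at most $\epsilon$ times their distance. This has mean $O(\Phi)=o(1)$. ∎

## Appendix F. Proof of Theorem 5

We may assume $\Psi\ge1$. Fix a balanced $P$. Since $G_h\le\chi^2$, an error requires either noise of magnitude at least $\gamma$ or the event
$$\mathcal E=\{G_h\ne\chi^2,\ G_h\le\tau+\gamma\}.$$
The first has probability $e^{-\epsilon\gamma/(20h)}\le e^{-\Psi/C}$ by Lemma 2. We bound $\Pr[\mathcal E]$.

If $h_0=r$, then $\mathcal E$ forces some $M_i<N/(4r)$. This has probability at most $re^{-\lambda c/24}\le e^{-\Psi/C}$, because $\Psi\le3\lambda c$.

Suppose $h_0<r$. Then $\Psi\asymp\epsilon\sqrt{\lambda/\eta}\le\lambda$, so by (3) we may work on $\mathcal B$. Let $B$ be the set of cells with $|e_{ij}|>h\hat n_{ij}$. It is nonempty on $\mathcal E$, and
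$$h|e_{ij}|\ge h^2\lambda/6=K^2\eta k/6\qquad\text{for }(i,j)\in B.\tag{11}$$
If $\eta=1$, this rules out $\mathcal E$ for large $K$. So assume $\eta=\sqrt{\Psi/k}+1/\lambda<1$. Then each of $r$, $\sqrt k$, $\Psi$ and $1/\eta$ is at most $\eta k$.

**Step 1: a deterministic bound.** Let $\varphi(w)=w^2/(1+\eta w^2)$, so that $\varphi\le1/\eta$. For $\delta>-1$,
$$\frac{w^2}{1+\delta}\ge\varphi(w)-\frac{\delta^2}\eta.$$
This is clear if $\delta\le\eta w^2$. Otherwise $\varphi(w)-w^2/(1+\delta)\le\delta w^2\le\delta^2/\eta$.

Insert this into (5) and sum over the cells outside $B$. In each row, the sum of the residuals outside $B$ is the negative of their sum inside $B$. Also $\sum\delta_i^2\le2\Gamma/(\lambda c)$, so $(c/\eta)\sum\delta_i^2\le2\Gamma$. We obtain
$$G_h\ge\sum_{ij}\varphi(w_{ij})-\frac{|B|}\eta-4\Gamma+\Big(h-3\max_i|\delta_i|\Big)\sum_B|e_{ij}|.\tag{12}$$

**Step 2: the row totals.** Let $X_i^\pm=Np_i\min\{\delta_i^\pm,1\}^2$, where $\delta_i^\pm$ are the positive and negative parts. The Chernoff bound gives $\Pr[X_i^\pm>x]\le e^{-x/3}$, so $\mathbb Ee^{X_i^\pm/6}\le2$.

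For either sign, negative association gives $\mathbb E\exp(\sum_iX_i^\pm/6)\le2^r$. Hence, on $\mathcal B$ and outside an event of probability at most $2e^{-\Psi}$,
$$\Gamma\le12(r+\Psi)\le24\eta k,\qquad\text{and consequently}\qquad\max_i|\delta_i|\le5h_0.\tag{13}$$

**Step 3: a lower tail bound for every balanced $P$.** Condition on column totals allowed by $\mathcal B$, so that $N_jp_i\ge\lambda/6$. Then $n_{ij}$ is binomial with $N_j$ trials and some success probability $\pi$.

Put $y=N_j(\pi-p_i)$ and $\sigma^2=\mathbb Ew_{ij}^2$. Since $\pi(1-\pi)$ is $1$-Lipschitz,
$$N_jp_i\sigma^2=N_j\pi(1-\pi)+y^2\ge N_jp_i(1-p_i)-|y|+y^2\ge N_jp_i(1-p_i)-\tfrac14.$$
Thus $\sigma^2\ge1-p_i-2/\lambda$. Balance gives $1-p_i\ge1/4$, so also $N_jp_i\sigma^2\ge1$.

A binomial variable of variance $v$ has fourth central moment at most $3v^2+v$. It follows that $\mathbb Ew_{ij}^4\le32\sigma^4$.

Let $Z_{ij}=\eta\varphi(w_{ij})$. By $1-e^{-z}\ge z/(1+z)$ and Cauchy–Schwarz,
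$$\mathbb E(1-e^{-Z_{ij}})\ge\eta\,\mathbb E\frac{w_{ij}^2}{1+2\eta w_{ij}^2}\ge\frac{\eta\sigma^2}{1+64\eta\sigma^2}\ge\eta(1-p_i-66\eta).$$
The last step uses monotonicity in $\sigma^2$ and $\eta\ge1/\lambda$.

Write $Z_{ij}=Z_{ij}^++Z_{ij}^-$ with $Z_{ij}^\pm=\eta\varphi(w_{ij}^\pm)$. Each part is monotone in $n_{ij}$, and at most one is nonzero. Cauchy–Schwarz, negative association and $x\le e^{x-1}$ give
$$\begin{aligned}\mathbb Ee^{-\frac12\sum Z_{ij}}&\le\prod_{ij}\big(\mathbb Ee^{-Z_{ij}^+}\,\mathbb Ee^{-Z_{ij}^-}\big)^{1/2}\\&\le\exp\Big(-\frac12\sum_{ij}\mathbb E(1-e^{-Z_{ij}})\Big)\\&\le\exp\Big(-\frac\eta2\big(c(r-1)-66\eta k\big)\Big).\end{aligned}$$
By Markov's inequality, except with probability $e^{-\eta^2k}\le e^{-\Psi}$,
$$\sum_{ij}\varphi(w_{ij})\ge c(r-1)-68\eta k.\tag{14}$$

**Step 4: conclusion.** For $K\ge30$, the estimates (11)–(14) yield
$$G_h\ge c(r-1)-164\eta k+|B|\,(K^2/12-1)\,\eta k.$$
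On the other hand, $\tau+\gamma\le c(r-1)+C\eta k$. For large $K$, a nonempty $B$ therefore forces $G_h>\tau+\gamma$. Hence $\Pr[\mathcal E]\le\Pr[\mathcal B^c]+3e^{-\Psi}\le Ce^{-\Psi/C}$. ∎
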